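# Which Large Fields Can Be Recovered Under Attack? A Dichotomy for Periodic Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a lattice observe a large field, known outside a box, through a periodic sensing pattern of finite range. An adversary captures each measurement independently with probability $p$ and alters the captured values arbitrarily. We determine which patterns permit recovery at a fixed $p>0$ as the field grows. For noiseless measurements, a greatest common divisor decides the answer. Consider the local filters of a field component that can be computed from clean measurements. If they have no common factor and $p$ is small, a distributed algorithm recovers the component exactly, except with probability $O(p^{\lceil\delta/2\rceil})$, where $\delta$ is a security index. This exponent is optimal, and the expected work per agent is independent of the size of the field. If they have a common factor, then for every $p>0$ the component can be falsified undetectably, except with probability exponentially small in its distance from the boundary. Replicating the sensors does not help. We also give necessary and sufficient conditions for approximate recovery of bounded scalar fields, for stability under bounded noise, and for resilience when the adversary chooses the locations.

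## 1. Introduction

Power grids, instrumented structures and robot teams monitor fields far larger than the range of one sensor. A larger deployment has more compromised sensors, so a useful guarantee must tolerate a fixed *fraction* of them. Some neighborhoods will then be captured entirely. The question is whether the damage stays in those neighborhoods.

Chen, Kar and Moura [1] formulated resilient distributed field recovery, in which each agent wants only a few components of the field. They treated noisy measurement streams in [2]. The algorithm of [1] succeeds if $\lambda_{\min}(\mathcal G_{\mathcal N})>\Delta_{\mathcal A}$. Here $\mathcal G_{\mathcal N}$ is the Gramian of the clean measurement vectors, all vectors have unit norm, and $\Delta_{\mathcal A}$ is the largest norm of a signed sum of the compromised ones. Random signs give $\Delta_{\mathcal A}\ge|\mathcal A|^{1/2}$, and the trace bounds $\lambda_{\min}(\mathcal G_{\mathcal N})$ by the number of measurements per component. At a fixed sensor density, the condition therefore covers a bounded number of attacks, however large the field. Sparse observability [3, 4] has the same limitation for local sensors, because it protects every component at once.

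This paper decides when a positive density of attacks can be tolerated, for every periodic sensing pattern of finite range. We assume that the field is known outside a box and, as in [1], that only measurements are attacked. For a scalar field observed through filters $h_1,\dots,h_P$, viewed as Laurent polynomials, the results are as follows.

| Goal at a small positive attack density | Attack locations | Possible if and only if |
|---|---|---|
| Exact recovery of most components | random | the $h_i$ have no common factor |
| Small error for a bounded field | random | their gcd has no zero on the unit torus |
| Error proportional to bounded noise | random | they have no common factor and no common zero on the unit torus |
| Exact recovery of most components | chosen | they have no common zero in $(\mathbb C\setminus\{0\})^d$ |

The first row is the main theorem. We prove it for each component of a vector field, with a distributed algorithm and the optimal failure exponent. It shows that resilience requires diversity of sensors. A thousand copies of one well-conditioned filter can fail at every attack density, while two coprime filters succeed.

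Earlier work covers particular models. Reference [5] gives a sufficient condition for a convex estimator to confine an attack on a power grid. Reference [6] studies weak recovery from differences on grids under random noise. Our algebraic condition is known in coding theory, where coprime minors characterize noncatastrophic convolutional encoders and the existence of parity checks [7, 8]. It also appears as the absence of fractal generators in lattice codes [9] and in a classification of planar binary constraint models [10]. To our knowledge, it has not been shown to characterize resilience to a positive density of attacks.

Our algorithm adapts the renormalization decoder of Bravyi and Haah [11], and we analyze it with the islands of [12, 13]. These methods give a positive threshold, and an additional argument gives the optimal exponent. The main new tool is a relocation lemma, which yields the converses: modulo any fixed filter, a disturbance can be moved onto an arbitrarily sparse random set at polynomial cost in amplitude. Its proof combines leave-one-out counting, as in [14], with maximum-volume bases, as in [15].

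Section 2 sets up the model, and Section 3 gives the algorithm and the theorems. Section 4 derives the main theorem from lemmas proved in the appendix. Sections 5 and 6 contain examples and conclusions.

*Notation*: For a site $n\in\mathbb Z^d$, $|n|$ is the maximum norm, $B(n,r)$ is the closed ball, and $B_r=B(0,r)$. Let $R=\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}]$, with fraction field $K$. The ring $R$ has unique factorization, and its units are the nonzero multiples of monomials. We identify a finitely supported array $x$ with $\sum_nx(n)z^n$, so that multiplication is convolution. The support of $x$ is a set of sites, $\|x\|_0$ counts its nonzero scalar entries, and $\|x\|_\infty$ is their largest magnitude. The unit torus is $\mathbb T^d$, and $e_j$ is a canonical basis vector. Unless stated otherwise, constants $C$ depend only on the sensing pattern and may change from line to line.

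## 2. Background

A *field* is an array $\theta^*\in R^q$ supported in $B_L$, where $L\ge1$. Known values outside the box have been subtracted. We call $\theta_j^*(m)$ a component of *type* $j$. The sensing pattern is a matrix $H\in R^{P\times q}$ supported in $B_{r_H}$. Every periodic layout of finite range has this form once a unit cell is treated as one site.

An agent sits at each site of $V=B_{L+r_H}$. It knows $H$, $L$ and its position, and it communicates with its grid neighbors in synchronous rounds. Agent $n$ holds the $P$ entries $y(n)$ of
$$y=H\theta^*+a. \tag{1}$$

The attack $a$ vanishes outside an unknown set $\mathcal A\subseteq V\times\{1,\dots,P\}$ of scalar measurements. A random $\mathcal A$ is *$p$-sparse* if $\Pr[U\subseteq\mathcal A]\le p^{|U|}$ for every set $U$. The basic example is an i.i.d. set of density $p$. For an estimator $y\mapsto\widehat\theta$, define
$$\mathcal E_j(m)=\sup\big|\widehat\theta_j(m)-\theta_j^*(m)\big|,$$
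where the supremum is over all fields and all attacks that vanish outside $\mathcal A$. Thus only the locations are random.

Component $(m,j)$ is *falsifiable* if some field $x$ has $x_j(m)\ne0$ while $Hx$ vanishes outside $\mathcal A$. In that case all the fields $\theta^*+tx$ explain the same data, whatever $\theta^*$ is. Hence $\mathcal E_j(m)=\infty$ for every estimator, even one that is told $\mathcal A$.

The filters of type $j$ that can be computed locally from clean data form the ideal
$$\mathfrak a_j=\{g\in R:\ g\,e_j^\intercal=bH\text{ for some }b\in R^{1\times P}\}. \tag{2}$$
We call type $j$ **coprime** if no irreducible polynomial divides every element of $\mathfrak a_j$. For $q=1$, this says that the entries of $H$ have no common factor.

All types are coprime exactly when the $q\times q$ minors of $H$ have no common factor. Indeed, the adjugate formula puts each minor in every $\mathfrak a_j$. Conversely, by the Cauchy–Binet formula, an irreducible common factor of the minors divides $g_1\cdots g_q$ for all choices of $g_j\in\mathfrak a_j$.

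We fix the following data, which depend only on $H$.

- Let $S$ be a matrix over $R$ whose rows span the left kernel of $H$ over $K$. Scale it so that $\|Su\|_\infty\le\|u\|_\infty$. The *consistent* arrays are
$$\mathcal C=\{u\in R^P:Su=0\}=R^P\cap HK^q.$$
- For each coprime type, choose $g_j\neq0$ and $b_j$ with $g_je_j^\intercal=b_jH$. After multiplying by a unit, we may assume that $g_j(0)=1$ and that some $\omega_j\in\mathbb Z^d$ satisfies $\omega_j\cdot n>0$ on the rest of the support of $g_j$.
- Let $\rho\ge1$ be an integer such that $S$ and all the $g_j,b_j$ are supported in $B_\rho$.

**Lemma 1.** *(a) If type $j$ is coprime, then $\pi_j(Hw)=w_j$ defines an $R$-linear map $\pi_j:\mathcal C\to R$, and $g_j\pi_j(u)=b_ju$. If $u$ is supported in $B(n,r)$, then $\pi_j(u)$ is supported in $B(n,r+2\rho)$.*

*(b) If type $j$ is not coprime, some $w\in K^q$ has $Hw\in R^P$ and $w_j\notin R$.*

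For a coprime type, set
$$\delta_j=\min\{\|u\|_0:u\in\mathcal C,\ \pi_j(u)\ne0\},\qquad \nu_j=\lceil\delta_j/2\rceil. \tag{3}$$
The minimum exists because $\pi_j(He_j)=1$. When all types are coprime, $\mathcal C=HR^q$, and $\delta_j$ is a security index in the sense of [16]: the fewest measurements whose alteration changes a component of type $j$ undetectably.

## 3. Recovery Under a Positive Density of Attacks

### 3.1. Algorithm Description

The agents first make the measurements consistent, and then solve for the coprime types. Let $\nu$ be the largest $\nu_j$ over these types, and set
$$\ell_k=4\rho\nu\,16^k,\qquad k_0=\lceil\log_2\nu\rceil,\qquad \gamma_k=(4^{d+1}+1)^k\epsilon.$$
The noise bound $\epsilon$ is zero everywhere except in Theorem 3.

Start with $\widehat y=y$. Run Steps 1–3 for stages $k=0,1,\dots$, through the first $k$ with $\ell_k\ge\operatorname{diam}V$. Then run Step 4. Agents on the boundary also act for the nearby sites of $V^+=B_{L+r_H+2\rho}$.

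**Step 1 – Detection:** Let $\sigma=S\widehat y$ be the *syndrome*. Site $n$ raises an *alarm* if $\|\sigma(n)\|_\infty>\gamma_k$.

**Step 2 – Clustering:** Each alarmed site sends its position and syndrome to all sites within distance $4\ell_k$. A *cluster* is a nonempty set $Z$ of alarms that has diameter at most $2\ell_k$ and lies at distance more than $2\ell_k$ from every other alarm. Distinct clusters are disjoint. The lexicographically first site $n_Z$ of $Z$ is its leader.

**Step 3 – Repair:** Each leader looks for an array $c$, supported in $V\cap B(n_Z,3\ell_k)$, such that
$$\|Sc-\mathbf 1_Z\sigma\|_\infty\le2\gamma_k. \tag{4}$$
Here $\mathbf 1_Z\sigma$ is the restriction of $\sigma$ to $Z$. If $k<k_0$, the leader takes a solution minimizing $\|c\|_0$. Otherwise any solution will do. The corrections that are found are subtracted from $\widehat y$.

**Step 4 – Recovery:** For each coprime type, the sites of $V^+$ compute, in increasing order of $\omega_j\cdot n$,
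$$\widehat\theta_j(n)=(b_j\widehat y)(n)-\sum_{n'\ne0}g_j(n')\,\widehat\theta_j(n-n'), \tag{5}$$
with $\widehat\theta_j=0$ outside $V^+$. An agent interested in a bounded window then collects the estimates in that window.

A repair need not equal the attack that it replaces. Coprimality ensures that a wrong repair has only a local effect.

### 3.2. Main Result: The Dichotomy

Write $D=L-|m|$ for the distance from $m\in B_L$ to the boundary.

**Theorem 1.** *Consider the model (1), with any pattern $H$ and any type $j$.*

*(a) Suppose that type $j$ is coprime. There are $p_0>0$ and $C$, depending only on $H$, such that for all $L$, all $m\in B_L$ and every $p$-sparse $\mathcal A$ with $p\le p_0$, the algorithm satisfies*
$$\Pr[\mathcal E_j(m)>0]\le Cp^{\nu_j}.$$
*It stops within $CL$ rounds. In expectation, each agent performs at most $C$ exact real operations and scalar transmissions.*

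*(b) The exponent in (a) is optimal. If $\mathcal A$ is i.i.d. of density $p\in(0,1)$ and $D$ is large enough in terms of $H$ and $p$, every estimator satisfies*
$$\Pr[\mathcal E_j(m)>0]\ge p^{\nu_j}/4.$$

*(c) Suppose that type $j$ is not coprime, and let $\mathcal A$ be i.i.d. of any density $p\in(0,1)$. For some $C_p$ depending only on $H$ and $p$,*
$$\Pr[(m,j)\text{ is falsifiable}]\ge1-C_pe^{-D/C_p}.$$

Theorem 1 leaves no intermediate case. Either the agents tolerate a number of attacks proportional to the size of the field, or an arbitrarily small fraction of attacks denies a fusion center almost every component of that type.

Part (c) uses fields of unrestricted amplitude, as the model of [1] allows. The next theorem determines when a prior bound helps.

**Theorem 2.** *Let $q=1$ and $H\ne0$, and let $f$ be the gcd of the entries of $H$. Restrict the supremum in $\mathcal E_1$ to fields with $\|\theta^*\|_\infty\le1$.*

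*(a) If $f$ has no zero on $\mathbb T^d$, there are $p_0>0$ and an estimator with $\mathbb E\,\mathcal E_1(m)\le Cp$ for all $L$, $m$ and $p$-sparse $\mathcal A$ with $p\le p_0$.*

*(b) If $f$ has a zero on $\mathbb T^d$ and $\mathcal A$ is i.i.d. of any fixed density $p\in(0,1)$, then, with probability tending to one as $D\to\infty$, every estimator has $\mathcal E_1(m)\ge1-o(1)$.*

In case (b), ignoring the measurements and answering zero is asymptotically optimal.

**Theorem 3.** *Let $y=H\theta^*+a+\eta$, where $\eta$ is supported in $V$ and $\|\eta\|_\infty\le\epsilon$ for a known $\epsilon>0$. Include $\eta$ in the supremum defining $\mathcal E_j$.*

*(a) Suppose that all types are coprime and $H(z)$ has rank $q$ throughout $\mathbb T^d$. Then Steps 1–3, followed by a fixed linear filter, give*
$$\Pr\big[\max_j\mathcal E_j(m)>C\epsilon\big]\le Cp$$
*for all $L$, $m$ and $p$-sparse $\mathcal A$ with $p\le p_0$.*

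*(b) Otherwise, if $\mathcal A$ is i.i.d. of any fixed density $p\in(0,1)$, then $\max_j\mathcal E_j(m)\to\infty$ in probability as $D\to\infty$, for every estimator.*

Finally, let the adversary choose $\mathcal A$. Let $\kappa_j$ be the dimension of the zero set of $\mathfrak a_j$ in $(\mathbb C\setminus\{0\})^d$. We put $\kappa_j=-1$ when this set is empty, that is, when $1\in\mathfrak a_j$. Type $j$ is coprime exactly when $\kappa_j\le d-2$.

**Theorem 4.** *Consider the model (1).*

*(a) If type $j$ is coprime, then for every $\mathcal A$, any field minimizing $\|y-H\theta\|_0$ is wrong in at most $C|\mathcal A|^{d/(d-1-\kappa_j)}$ components of type $j$.*

*(b) If $1\notin\mathfrak a_j$, some set of at most $CL^{d-1}$ measurements makes every component of type $j$ falsifiable.*

Thus most components of type $j$ survive a small positive fraction of chosen attacks if and only if $1\in\mathfrak a_j$. We make no claim about the cost of the estimators in Theorems 2–4, which are proved in Appendix B.

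## 4. Performance Analysis

The proof of Theorem 1 has two parts. We first show that the repairs confine the error to small neighborhoods of the attack. We then construct undetectable attacks.

### 4.1. Confining the Error

Let $A_0$ be the set of sites that hold a measurement in $\mathcal A$. An *island of level $k$* is a nonempty set $I\subseteq A_k$ that has diameter at most $\ell_k$ and lies at distance more than $3\ell_k$ from $A_k\setminus I$. Distinct islands of one level are disjoint. Remove them all from $A_k$ to obtain $A_{k+1}$. Fix a site $n_I$ in each island.

**Lemma 2.** *If $\mathcal A$ is $p$-sparse, then $\Pr[n\in A_k]\le(\Gamma p)^{2^k}$, where $\Gamma=P(128\ell_0)^d$.*

**Lemma 3.** *Let $y=H\theta^*+a+\eta$ with $\|\eta\|_\infty\le\epsilon$, where $\epsilon\ge0$. Every alarm of stage $k$ lies within $\ell_k/2$ of $A_k$. After the last stage,*
$$\widehat y=H\theta^*+\eta+\sum_Iv_I. \tag{6}$$
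*For an island $I$ of level $k$, the array $v_I$ is supported in $B(n_I,4.5\ell_k)$ and satisfies $\|Sv_I\|_\infty\le4\gamma_k$.*

For $\epsilon=0$, Lemma 3 says that each island leaves behind a consistent local residual. The next lemma shows that small attacks leave harmless residuals.

**Lemma 4.** *Let $\epsilon=0$ and let type $j$ be coprime. If $B(m,\ell_{k_0})$ holds fewer than $\nu_j$ measurements of $\mathcal A$, then $\pi_j(v_I)(m)=0$ for every island of level below $k_0$.*

*Proof of Theorem 1(a).* By (6), $\widehat y\in\mathcal C$. Since $\widehat y$ is supported in $V$, Lemma 1 shows that $\pi_j(\widehat y)$ is supported in $V^+$ and satisfies (5). Hence
$$\widehat\theta_j=\pi_j(\widehat y)=\theta_j^*+\sum_I\pi_j(v_I).$$
A term of level $k$ is supported in $B(n_I,5\ell_k)$. By Lemma 4, an error at $m$ requires one of two events:

- the ball $B(m,\ell_{k_0})$ holds at least $\nu_j$ measurements of $\mathcal A$;
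- the set $A_k$ meets $B(m,5\ell_k)$ for some $k\ge k_0$.

Both events depend only on $\mathcal A$. Take $p_0=1/(2\Gamma)$. Since $2^{k_0}\ge\nu_j$, Lemma 2 gives
$$\Pr[\mathcal E_j(m)>0]\le\big(P(3\ell_{k_0})^dp\big)^{\nu_j}+(\Gamma p)^{\nu_j}\sum_{k\ge k_0}(11\ell_k)^d\,2^{\nu_j-2^k}\le Cp^{\nu_j}.$$

Stage $k$ takes $O(\ell_k)$ rounds and Step 4 takes $O(L)$, so the total is $O(L)$. The initial syndrome and Step 4 cost $O(1)$ per site. Apart from these, a site works in stage $k$ only if an alarm lies within $4\ell_k$ of it. By Lemmas 2 and 3, this has probability at most $(11\ell_k)^d2^{-2^k}$. Its work is then at most $C\ell_k^C$, because (4) is a linear system and the sparsest solution is needed only at bounded scales. The sum of the expected costs over $k$ converges. ∎

### 4.2. Building Undetectable Attacks

Lemma 1(b) supplies a finite attack $Hw$ that imitates a rational array $w$. This alone falsifies nothing, because $w$ is not a field. We use the other compromised measurements to cut it off inside the box.

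**Lemma 5 (Relocation).** *For each nonzero $F\in R$ there is a constant $C$ with the following property. Let $T\subseteq\mathbb Z^d$ be i.i.d. of density $\tau>0$, let $c\in R$, and let $r\ge1$ be an integer. With probability at least $1-\|c\|_0\,e^{1-\tau r/C}$, there is $\xi\in R$ such that:*

1. *$c-F\xi$ is supported in $T$;*
2. *$\xi$ is supported within distance $r+C$ of the support of $c$;*
3. *$\|\xi\|_\infty\le Cr^C\|c\|_\infty$.*

**Lemma 6.** *Let $u\in R^P$, and let $\mathcal A$ be i.i.d. of density $p\in(0,1)$, extended to all of $\mathbb Z^d\times\{1,\dots,P\}$. Then $\mathcal A$ can be coupled with an i.i.d. set $T\subseteq\mathbb Z^d$, of density $\tau\in(0,1)$ depending only on $p$ and $\|u\|_0$, so that $z^nu$ vanishes outside $\mathcal A$ for every $n\in T$.*

In the next two proofs we move the origin to $m$, so that every array in $R^q$ supported in $B_D$ is a field. We take $r=\lfloor D/4\rfloor$.

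*Proof of Theorem 1(c).* Take $w$ from Lemma 1(b). Write $w=v/F$ with $v\in R^q$ and $0\ne F\in R$. Put $u=Hw$, and take $T$ from Lemma 6.

Since $v_j\notin FR$, some real linear functional $\lambda$ on $R$ vanishes on $FR$ and has $\lambda(v_j)=1$. Define the infinite array $\xi_0(n)=\lambda(z^{-n})$. For each $g\in R$ we have $(g\xi_0)(n)=\lambda(z^{-n}g)$. In particular,
$$F\xi_0=0,\qquad (v_j\xi_0)(0)=1.$$

Let $\xi_1$ be the restriction of $\xi_0$ to $B_{2r}$. Then $c=F\xi_1$ is supported where $2r-C\le|n|\le2r+C$. By Lemma 5, except with probability $CD^de^{-\tau r/C}$, there is $\xi$ supported where $r-C\le|n|\le3r+C$ such that $c-F\xi$ is supported in $T$.

Set $x=v(\xi_1-\xi)$. For large $D$, the array $x$ is supported in $B_D$, and $x_j(0)=(v_j\xi_0)(0)=1$. Moreover $Hx=u(c-F\xi)$ vanishes outside $\mathcal A$. Enlarging $C_p$ covers small $D$. ∎

*Proof of Theorem 1(b).* Let $u=Hw$ attain the minimum in (3), translated so that $w_j(0)\ne0$. Write $w=v/F$ as above, and let $B_{r_1}$ contain the support of $w_j$. Split the nonzero entries of $u$ into sets $U_1,U_2$ of size at most $\nu_j$. Take $T$ from Lemma 6.

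The set $T'=T\setminus B_{r_1}$ has the law of $T$ conditioned on missing $B_{r_1}$, an event of fixed positive probability. Apply Lemma 5 with $c=1$. With probability tending to one as $D\to\infty$, some $\xi$ supported in $B_{r+C}$ makes $1-F\xi$ supported in $T'$. Then $x=v\xi$ is a field, and
$$x_j(0)=(w_jF\xi)(0)=w_j(0)\ne0.$$
Also $Hx=u-u(1-F\xi)$ vanishes outside $\mathcal A\cup U_1\cup U_2$.

Write $Hx=a^{(1)}-a^{(2)}$, where $a^{(i)}$ vanishes outside $\mathcal A\cup U_i$. The field $0$ under attack $a^{(1)}$ and the field $x$ under attack $a^{(2)}$ give the same data. So the estimator has positive error for at least one of the compromised sets $\mathcal A\cup U_1$ and $\mathcal A\cup U_2$.

For large $D$ there is therefore an $i$ such that the error for $\mathcal A\cup U_i$ is positive with probability at least $1/4$. The set $\mathcal A\cup U_i$ has the law of $\mathcal A$ conditioned on $U_i\subseteq\mathcal A$, and that event has probability at least $p^{\nu_j}$. ∎

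## 5. Examples

In the first four examples, $d=2$. We write $\partial_i=1-z_i$.

*Direct sensing.* If agents read field values directly, as in the experiment of [1], then $1\in\mathfrak a_j$. All four recovery goals are achievable.

*Replication and diversity.* Suppose that each agent has $P$ copies of the blur $3+z_1$. The condition number is at most $2$. Every nonzero field changes at least $2P$ measurements, so any $P-1$ attacks are correctable. Yet Theorem 1(c) applies for every $P$ and every attack density. In contrast, the two blurs $3+z_1$ and $3+z_2$ have $\delta=4$, failure probability of order $p^2$, and stability under noise. They share the zero $(-3,-3)$, so no finite filter reconstructs the field from them.

*Linearized power flow.* The line flows $(\partial_1,\partial_2)$ are coprime, with $\delta=4$. Injection meters measure $\Delta=4-z_1-z_1^{-1}-z_2-z_2^{-1}$, which vanishes at $(1,1)$. By Theorem 2(b), no number of injection meters per bus protects even a bounded field. One added flow meter per bus restores exact recovery, because $\Delta$ and $\partial_1$ are coprime.

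*Vector fields.* Divergence and curl sensors have the single minor $\partial_1^2+\partial_2^2$, so they are not resilient. The strain gauges $\partial_1\theta_1$, $\partial_2\theta_2$ and $\partial_2\theta_1+\partial_1\theta_2$ have minors $\partial_1\partial_2$, $\partial_1^2$ and $-\partial_2^2$, so both types are coprime.

*Sharpness of Theorem 4(a).* Let $q=1$ and $0\le\kappa\le d-2$, and let $H$ list the products of $\kappa+1$ distinct $\partial_i$. Its zero set has dimension $\kappa$. The indicator of a cube of side $\ell$ changes $\ell^d$ components and $O(\ell^{d-1-\kappa})$ measurements. Thus the exponent is the best possible in terms of $d$ and $\kappa$.

## 6. Conclusion

For periodic sensing of finite range, coprimality is necessary and sufficient for exact recovery under a positive density of randomly located attacks. When it holds, agents doing bounded expected work attain the failure exponent of the best centralized estimator. Our threshold $p_0$ is very conservative, and we have not determined the critical density. Aperiodic layouts and agents that send false messages are outside the scope of these results.

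## Appendix A. Proofs of Lemmas 1–6

### A.1. Intermediate Results

The first result controls division by a fixed polynomial.

**Lemma 7.** *Let $0\ne F\in R$ be supported in $B_{r_F}$. If $\xi\in R$ and $F\xi$ is supported in $B(n,r)$, then $\xi$ is supported in $B(n,r+r_F)$. For $r\ge1$, also $\|\xi\|_\infty\le Cr^C\|F\xi\|_\infty$, where $C$ depends only on $F$.*

*Proof.* The largest exponent of $z_i$ in a product is the sum of those in its factors, and the same holds for the smallest. This gives the support bound.

For the norm bound, take $n=0$ and regard polynomials as functions of $\omega$, with $z=e^{i\omega}$. The function $F$ is analytic and nonzero. By compactness there is $J$ such that, at every point, some derivative of order at most $J$ has modulus at least $1/C$. Taylor's theorem and the equivalence of norms on polynomials of degree $J$ then give $t_0>0$ such that $\max|F|\ge t^J/C$ on every cube of half-side $t\le t_0$.

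Let $M=\max_\omega|\xi|$, so that $M\ge\|\xi\|_\infty$. By Bernstein's inequality, the first partial derivatives of $\xi$ are bounded by $(r+r_F)M$. Hence $|\xi|\ge M/2$ on a cube of half-side $t=\min\{t_0,1/(2d(r+r_F))\}$. Therefore
$$(2r+1)^d\|F\xi\|_\infty\ge\max_\omega|F\xi|\ge t^JM/C. \qquad ∎$$

The second result is used only for Theorem 3.

**Lemma 8.** *If $v\in R^P$ is supported in $B(n,\ell)$ with $\ell\ge1$, then $v=u+\eta$, where $u\in\mathcal C$, both terms are supported in $B(n,C\ell)$, and $\|\eta\|_\infty\le e^{C\ell^d}\|Sv\|_\infty$.*

*Proof.* After multiplying by monomials, assume that $S$ and $v$ are ordinary polynomials, with $\deg v\le C\ell$. Fix a Gröbner basis $Sv_1,\dots,Sv_t$ of the module $S\,\mathbb R[z]^P$, for an order that refines total degree [17, Ch. 15].

Division of $Sv$ by this basis leaves no remainder. Each step cancels the leading term by subtracting some $\alpha z^\beta Sv_i$, and multiplies the largest coefficient by at most $C$. The leading monomials strictly decrease and have degree at most $C\ell$, so there are at most $C\ell^d$ steps. Let $\eta$ be the sum of the terms $\alpha z^\beta v_i$. It satisfies the stated bounds, and $S\eta=Sv$. ∎

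### A.2. Proof of Lemma 1

(a) Let $u=Hw\in R^P$. If $ge_j^\intercal=bH$, then $gw_j=bu\in R$. Thus $w_j=b_ju/g_j$ depends only on $u$. The reduced denominator of $w_j$ divides every $g\in\mathfrak a_j$, so it is a unit. The support bound follows from Lemma 7, because $b_ju$ is supported in $B(n,r+\rho)$.

(b) Let an irreducible $f$ divide every element of $\mathfrak a_j$. Let $O\subset K$ be the ring of fractions whose denominators are prime to $f$. It is a principal ideal domain in which every nonzero element is a unit times a power of $f$. We have $e_j^\intercal\notin O^{1\times P}H$, since otherwise clearing denominators would give an element of $\mathfrak a_j$ prime to $f$.

Write $H=X\Sigma Y$ in Smith form over $O$, with $X$ and $Y$ invertible. Let $s_1,\dots,s_q$ be the diagonal entries of $\Sigma$, padded with zeros if necessary. The row $\varphi=e_j^\intercal Y^{-1}$ is not in $O^{1\times P}\Sigma$, so $\varphi_i\notin s_iO$ for some $i$. Hence $\varphi_i\ne0$ and $s_i\in f\varphi_iO$.

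The vector $w'=Y^{-1}e_i/(f\varphi_i)$ satisfies $w_j'=1/f$ and $Hw'\in O^P$. Multiply $w'$ by a common denominator of $Hw'$ that is prime to $f$ to obtain $w$. ∎

### A.3. Proof of Lemma 2

We construct a deterministic family of at most $t_k$ sets, each consisting of $2^k$ sites of $B(n,\ell_k/4)$, such that $n\in A_k$ forces one of them to lie in $A_0$. For $k=0$, take $\{n\}$ and $t_0=1$.

If $n\in A_{k+1}$, then $A_k\cap B(n,\ell_k/2)$ is not an island. So some $n'\in A_k$ satisfies $\ell_k/2<|n'-n|\le3.5\ell_k$. The level-$k$ sets for $n$ and for $n'$ are disjoint, and their union lies in $B(n,\ell_{k+1}/4)$. We may therefore take $t_{k+1}=(8\ell_k)^dt_k^2$, which gives
$$2^{-k}\log t_k\le d\sum_{i\ge0}2^{-i-1}\log(8\ell_016^i)=d\log(128\ell_0).$$
A given set of $2^k$ sites lies in $A_0$ with probability at most $(Pp)^{2^k}$. A union bound completes the proof. ∎

### A.4. Proof of Lemma 3

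We show by induction that, at the start of stage $k$,
$$\widehat y=H\theta^*+\eta+\sum_{\operatorname{level}(I)<k}v_I+a_k, \tag{7}$$
where the $v_I$ are as stated and $a_k$ is supported in $V$ within distance $\ell_k/4$ of $A_k$. Initially $a_0=a$.

For an island of level $i$, the array $Sv_I$ is supported in $B(n_I,5\ell_i)$. The centers of these balls are more than $3\ell_i$ apart, so each site lies in at most $4^d$ of them. By (7),
$$\|\sigma-Sa_k\|_\infty\le\epsilon+\sum_{i<k}4^{d+1}\gamma_i=\gamma_k. \tag{8}$$
Every alarm is therefore in the support of $Sa_k$, and so lies within $\ell_k/4+\rho\le\ell_k/2$ of $A_k$.

Let $I$ be an island of level $k$. Let $a_I$ be the part of $a_k$ within $\ell_k/4$ of $I$, and let $Z_I$ be the set of alarms within $\ell_k/2$ of $I$. The array $Sa_I$ equals $Sa_k$ within $\ell_k/2$ of $I$ and vanishes elsewhere. By (8) and the alarm rule,
$$\|Sa_I-\mathbf 1_{Z_I}\sigma\|_\infty\le2\gamma_k.$$

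If $Z_I$ is empty, put $c_I=0$. Otherwise $Z_I$ has diameter at most $2\ell_k$ and is more than $2\ell_k$ from all other alarms, so it is a cluster. The array $a_I$ is supported within $2\ell_k$ of its leader and satisfies (4). The leader therefore finds some correction $c_I$. In both cases, $v_I=a_I-c_I$ is supported in $B(n_I,4.5\ell_k)$ and satisfies $\|Sv_I\|_\infty\le4\gamma_k$.

Every other cluster has its leader within $\ell_k/2$ of $A_{k+1}$. Its correction, if any, lies within $3.5\ell_k\le\ell_{k+1}/4$ of $A_{k+1}$. Define $a_{k+1}$ by subtracting these corrections and all the $a_I$ from $a_k$. This proves (7) for $k+1$.

In the last stage, $A_k$ is empty or is itself an island. Hence $a_{k+1}=0$, which gives (6). ∎

### A.5. Proof of Lemma 4

Assume $k_0\ge1$ and put $\ell=\ell_{k_0-1}$, so that $\ell_{k_0}=16\ell$. Let $I$ have level below $k_0$. If $|n_I-m|>5\ell$, the support bounds give the claim. Otherwise $v_I$ is supported in $B(m,10\ell)$.

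By the construction in A.4, each nonzero entry of $v_I$ is at a nonzero entry of $a$ or of a correction made before stage $k_0$. The attack contributes at most $\nu_j-1$ such entries. Any such correction that meets $B(m,10\ell)$ comes from a cluster contained in $B(m,15\ell)$. We show that these corrections have at most $\nu_j-1$ nonzero entries in total.

Link two nonzero entries of $a$ if their sites are within $2\rho$, and call the connected components *groups*. Distinct groups have syndromes with disjoint supports. Call a group *near* if the support of its syndrome meets $B(m,15\ell)$.

A near group has an entry in $B(m,15\ell+\rho)$. Any connected set of at most $\nu_j$ entries containing that entry lies in $B(m,16\ell)$, because $2\rho\nu=\ell_0/2$. By hypothesis, the near groups therefore lie in $B(m,16\ell)$ and have fewer than $\nu_j$ entries in total. The $\rho$-neighborhood of each near group has diameter at most $\ell_0/2$.

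For $\epsilon=0$, a repair erases the syndrome on its cluster and changes it nowhere else. A cluster is more than $2\ell_0$ from all other alarms. By induction over the stages, the syndrome of a near group is either intact or wholly erased, and a cluster that meets its support contains that support.

So for a cluster $Z\subseteq B(m,15\ell)$ of stage $k<k_0$, we have $\mathbf 1_Z\sigma=Sa_Z$, where $a_Z$ is the sum of the near groups whose syndromes meet $Z$. The array $a_Z$ is supported in $V\cap B(n_Z,3\ell_k)$, so it is a candidate in Step 3. The chosen correction has at most $\|a_Z\|_0$ nonzero entries. It erases the syndromes of these groups, so no group is counted twice.

Thus $\|v_I\|_0\le2\nu_j-2<\delta_j$. Since $v_I\in\mathcal C$, (3) gives $\pi_j(v_I)=0$. ∎

### A.6. Proof of Lemma 5

Let $F$ be supported in $B_{r_F}$ for an integer $r_F\ge1$, and put $C_0=2dr_F$. Call a site $n$ *good* if
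$$z^n\equiv\sum_{n'\in(T\cap B(n,r))\setminus\{n\}}\alpha_{n'}z^{n'}\pmod F,\qquad|\alpha_{n'}|\le1, \tag{9}$$
for some real coefficients, and *bad* otherwise. The probability $\beta$ that $n$ is bad does not depend on $n$. The event that $n$ is bad is independent of the event $n\in T$.

Let $Q=\{0,\dots,r\}^d$. Multiplication by $F$ maps the arrays supported in $\{r_F,\dots,r-r_F\}^d$ injectively to arrays supported in $Q$. The monomials of $Q$ therefore span a subspace of $R/FR$ of dimension at most
$$(r+1)^d-\max\{0,r+1-2r_F\}^d\le C_0(r+1)^{d-1}.$$

Among the images of the monomials of $T\cap Q$, choose a basis of their span that maximizes the absolute determinant. By Cramer's rule, each remaining monomial of $T\cap Q$ is a combination of this basis with coefficients in $[-1,1]$. Its site is good, because $Q\subseteq B(n,r)$ for $n\in Q$. Hence $T\cap Q$ contains at most $C_0(r+1)^{d-1}$ bad sites. Taking expectations gives $\tau\beta(r+1)^d\le C_0(r+1)^{d-1}$, so
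$$\beta\le\frac{C_0}{\tau r}. \tag{10}$$

To amplify this bound, let $t=\lfloor\tau r/(eC_0)\rfloor$. If $t\ge1$, couple $T$ so that it contains $t$ independent i.i.d. sets of density $\tau/t$. A site that is good for one of them is good for $T$. By (10), it is bad for each with probability at most $1/e$. Thus
$$\beta\le e^{-t}\le e^{1-\tau r/(eC_0)},$$
and this bound is trivial when $t=0$.

By a union bound, all sites in the support of $c$ are good with the stated probability. For each such site $n$, write the left side of (9) minus the right side as $F\xi^{(n)}$. Lemma 7 shows that $\xi^{(n)}$ is supported in $B(n,r+r_F)$ and has entries at most $Cr^C$ in magnitude. Set $\xi=\sum_nc(n)\xi^{(n)}$. At most $Cr^d$ terms are nonzero at any site, so all three properties hold. ∎

### A.7. Proof of Lemma 6

If $u=0$, any $T$ will do. Otherwise let $s=\|u\|_0$. For every $n$ and every nonzero entry of $z^nu$, toss an independent coin with success probability $p/s$, and attach it to the measurement at that entry. Put $n\in T$ when all its $s$ coins succeed, so that $\tau=(p/s)^s$.

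Mark a measurement if one of its coins succeeds. It has at most $s$ coins, and distinct measurements have distinct coins. The marks are therefore independent, each with probability at most $p$. Add independent marks to raise each probability to $p$, and let $\mathcal A$ be the marked set. ∎

## Appendix B. Proofs of Theorems 2–4

In Theorems 2(b) and 3(b), we move the origin to $m$ and use the cutoff $\phi(n)=\max\{0,1-2|n|/D\}$.

### B.1. Proof of Theorem 2

Write $H=fH'$, where the entries of $H'$ have no common factor.

(a) The array $\vartheta=f\theta^*$ is supported in $B_{L+C}$ and satisfies $y=H'\vartheta+a$. Its entries are bounded by $M=\sum_n|f(n)|$. Run the algorithm for $H'$ on this larger box, with zero measurements at the added sites. Clip the output to $[-M,M]$, and set it to zero outside the box. By Theorem 1(a), the worst-case error at each site has expectation at most $Cp$.

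The function $1/f$ is smooth on $\mathbb T^d$, so its Fourier coefficients are absolutely summable. Convolving the output with them gives an estimate of $\theta^*$ with $\mathbb E\,\mathcal E_1(m)\le Cp$.

(b) Let $f$ vanish at $\zeta\in\mathbb T^d$, and put $\xi_1(n)=\phi(n)\operatorname{Re}\zeta^{-n}$. The filter $f$ annihilates the array $\operatorname{Re}\zeta^{-n}$, and $\phi$ is $(2/D)$-Lipschitz. Hence $c=f\xi_1$ satisfies $\|c\|_\infty\le C/D$.

Take $T$ from Lemma 6 with $u=H'$. Apply Lemma 5 with $F=f$ and $r=\lceil\log^2D\rceil$. It fails with probability at most $CD^de^{-\tau r/C}=o(1)$. Otherwise, for large $D$, the array $x=\xi_1-\xi$ is supported in $B_D$, and $Hx=H'(c-f\xi)$ vanishes outside $\mathcal A$. Also $\|\xi\|_\infty\le Cr^C/D=o(1)$.

The two fields $\pm x/\|x\|_\infty$ can both be made to produce $y=0$. Therefore $\mathcal E_1(m)\ge|x(0)|/\|x\|_\infty=1-o(1)$. ∎

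### B.2. Proof of Theorem 3

(a) The matrix
$$W(z)=\big(H(z^{-1})^\intercal H(z)\big)^{-1}H(z^{-1})^\intercal$$
is analytic near $\mathbb T^d$ and satisfies $WH=I$. Its Fourier coefficients are bounded by $Ce^{-\mu|n|}$ for some $\mu>0$. Set $\widehat\theta=W\widehat y$.

Apply Lemma 8 and then Lemma 1(a) to each term $v_I$ of (6). For an island of level $k$ we obtain $v_I=Hx_I+\eta_I$. The arrays $x_I\in R^q$ and $\eta_I$ are supported in $B(n_I,C\ell_k)$, and $\|\eta_I\|_\infty\le\epsilon e^{C\ell_k^d}$. Thus
$$\widehat\theta-\theta^*=W\eta+\sum_I(x_I+W\eta_I),\qquad\|(W\eta_I)(m)\|_\infty\le\epsilon\,e^{C_1\ell_k^d-\mu|m-n_I|}$$
for some constant $C_1$.

Choose a large constant $C_2$, and suppose that $A_k$ misses $B(m,C_2\ell_k^d)$ for every $k$. Then every $x_I(m)$ is zero, and the error at $m$ is at most
$$C\epsilon+\epsilon\sum_ke^{C_1\ell_k^d}\sum_{|n|>C_2\ell_k^d}e^{-\mu|n|}\le C\epsilon.$$
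By Lemma 2, for $p\le p_0$ this assumption fails with probability at most $\sum_k(3C_2\ell_k^d)^d(\Gamma p)^{2^k}\le Cp$.

(b) If some type is not coprime, apply Theorem 1(c). Otherwise $H(\zeta)v=0$ for some $\zeta\in\mathbb T^d$ and some $v\in\mathbb C^q$ with an entry $v_j=1$. The field $x(n)=\phi(n)\operatorname{Re}(\zeta^{-n}v)$ has $x_j(0)=1$ and $\|Hx\|_\infty\le C/D$. Both fields $\pm(\epsilon D/C)x$ are compatible with $y=0$, so $\mathcal E_j(m)\ge\epsilon D/C$. ∎

### B.3. Proof of Theorem 4

(a) Let $x$ be the difference between the minimizer and $\theta^*$. Then $\|Hx\|_0\le2|\mathcal A|$.

Let $J$ be any set of $\kappa_j+1$ coordinates. In a finitely generated algebra of dimension $\kappa_j$, any $\kappa_j+1$ elements are algebraically dependent [17]. Applied to $R/\mathfrak a_j$, this gives a nonzero $g_J\in\mathfrak a_j$ that involves only the variables in $J$. For $\kappa_j=-1$, take $g_J=1$. By (2), $\|g_Jx_j\|_0\le C|\mathcal A|$.

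Multiplication by $g_J$ acts separately and injectively on each slice obtained by fixing the coordinates outside $J$. So at most $C|\mathcal A|$ of these slices meet the support $E$ of $x_j$. In other words, every projection of $E$ onto $t=d-1-\kappa_j$ coordinates has at most $C|\mathcal A|$ points.

The Loomis–Whitney inequality, in Shearer's form [18], bounds $|E|^{\binom{d-1}{t-1}}$ by the product of the sizes of these $\binom dt$ projections. Hence $|E|\le(C|\mathcal A|)^{d/t}$.

(b) Since $e_j^\intercal\notin R^{1\times P}H$, some real linear functional $\lambda$ on $R^{1\times q}$ vanishes on $R^{1\times P}H$ and has $\lambda(e_j^\intercal)=1$. The infinite array $\xi_i(n)=\lambda(z^{-n}e_i^\intercal)$ satisfies $H\xi=0$ and $\xi_j(0)=1$.

A generic linear combination of its translates by the sites of $B_L$ has a nonzero $j$th entry at every site of $B_L$. Let $x$ be the restriction of this combination to $B_L$. Then $Hx$ is supported in $V\setminus B_{L-r_H}$, which holds at most $CL^{d-1}$ measurements. Take these measurements as $\mathcal A$. ∎
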